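# Tests, Confidence Sets and Hilbert-Valued Estimators for a Marginal Law Keep Their i.i.d. Sample Complexity, up to Constants, under Logarithmic φ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical guarantees for mixing data are usually obtained one procedure at a time, or by thinning the sample until it is nearly independent. Thinning applies to every procedure but discards most of the data. We show that this loss is avoidable. Suppose that the observations share a marginal law and that their $\phi$-mixing coefficients obey a known bound of order $(\log t)^{-b}$ with $b>2$. Fix a confidence level. Then every test, confidence set or Hilbert-valued estimator for the marginal law that uses $k$ independent observations can be matched with $Ck$ dependent observations, up to an absolute factor in error or volume. The constant $C$ does not depend on the model, the dimension or the procedure. If the known bound tends to zero arbitrarily slowly, $k^{1+o(1)}$ observations suffice. The result is information-theoretic: our estimator is neither online nor computationally efficient. We also show that the result cannot be obtained by extracting an independent sample. The proof instead samples the data with signed weights.

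## 1 Introduction

Let $Z_1,\ldots,Z_n$ be dependent observations with a common unknown law $P$. We wish to make inference about a feature $\theta(P)$. A standard example is
$$\theta(P)=\operatorname*{argmin}_{\theta\in\Theta}\int l(z,\theta)\,P(dz). \tag{1.1}$$
The feature could also be a density, an entropy, or the truth of a hypothesis.

Liu, Chen and Shang (2023) studied (1.1) for $\phi$-mixing data. For a strongly convex risk in fixed dimension, and sufficiently fast polynomial mixing, they showed that mini-batch stochastic gradient descent (SGD) gives confidence intervals of the same order of length as under independence. Their analysis rests on the independent block technique of Yu (1994). This paper asks whether the conclusion is a property of that problem or of $\phi$-mixing itself. If a task can be done with $k$ independent observations, can it always be done with $O(k)$ $\phi$-mixing observations?

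### 1.1 Related Works

Existing results follow two directions.

The first gives general reductions to independent data. If the mixing coefficients are bounded by $\phi(t)$, then $k$ equally spaced observations are within $(k-1)\phi(\lfloor n/k\rfloor)$ of an i.i.d. sample in total variation (Yu, 1994). Any i.i.d. guarantee can be applied to them; see Habib and Shihab (2026, Theorem 3) for a recent formulation. The usable $k$ has order $n/\log n$ for geometric mixing and $n^{\eta/(1+\eta)}$ when $\phi(t)=t^{-\eta}$. For logarithmic mixing it is only a power of $\log n$.

The second direction analyzes particular procedures. Agarwal and Duchi (2013) and Shen, Zhang and Zhou (2026) treat online algorithms. The loss from thinning has been removed for empirical processes under entropy conditions (Doukhan, Massart and Rio, 1995; Deb and Mukherjee, 2024), for density estimation (Viennet, 1997), and for the leading term in least squares (Ziemann et al., 2024). Sometimes the i.i.d. procedure fails and must be redesigned, as for the missing mass of a Markov chain (Pananjady, Muthukumar and Thangaraj, 2024). We know of no earlier reduction for arbitrary procedures at constant cost, even for uniformly ergodic Markov chains. Blanc and Valiant (2025) give a reduction of similar generality between two contamination models, at polynomial cost.

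Our proof borrows several ideas. We use the decomposition of Hoeffding (1948, 1961), nested blocks like those of Merlevède, Peligrad and Rio (2009), and a hierarchy that tolerates a few faults per level, as in Gács (1986). Comparing two explanations of one data set is a device from robust statistics (Donoho and Liu, 1988; Steinhardt, Charikar and Valiant, 2018).

**Notation.** Observations take values in a standard Borel space $\mathcal Z$, and $\mathcal H$ is a separable Hilbert space. Given procedures are Borel, and those we construct are universally measurable. We write $(a)_s=a(a-1)\cdots(a-s+1)$ and $\mathrm{TV}$ for total variation distance. Throughout, $\phi:\mathbb N\to[0,1]$ is a given nonincreasing sequence tending to zero.

### 1.2 Challenges and Our Contribution

A procedure for independent data may use interactions among all its inputs, so a single dependent pair can ruin it. One might hope to convert the data into an independent sample of comparable size. No such conversion exists.

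**Proposition 1.** *Let $3n/\log_2 n\le k\le n$, and let $F_n:[0,1]^n\to[0,1]^k$ be any randomized map. Then*
$$\sup\ \mathrm{TV}\big(\mathrm{Law}(F_n(Z_1,\ldots,Z_n)),\,P^k\big)\to1\qquad(n\to\infty),$$
*where the supremum is over stationary Markov chains with $\phi$-mixing coefficients at most $2^{-t}$, and $P$ is the marginal law of the chain.*

Deleting suspicious observations raises another difficulty. A fixed fraction of the data may be suspicious, and a data-dependent deletion of that size can cause a bias far above $n^{-1/2}$.

Our contributions are as follows.

1. We construct signed sampling weights that never combine suspicious observations with each other, while the total weight of each observation stays fixed.
2. We prove that the i.i.d. expectation of any square-integrable Hilbert-valued statistic of $k$ arguments can be estimated from $n\ge Ck$ observations under the logarithmic mixing bound. Outside an event of prescribed small probability, the error obeys Hoeffding's variance bound for U-statistics up to a constant (Theorem 1).
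3. We deduce the reductions for estimators, tests and confidence sets (Theorem 2). For bounded Hilbert-valued parameters, polynomial rates for the mean squared error are preserved as well (Theorem 3).

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2 Signed Sampling via Nested Blocks

Fix $\alpha,\delta\in(0,1/2)$. Choose integers $r\ge2$, $d_0$ and $g_0$, and a power of two $D_0$, such that
$$2+\frac1r\le\frac1\alpha,\qquad 24r\Big(\frac45\Big)^{d_0-1}\le\frac12,\qquad D_0\ge\max\{2^{d_0},2r,1/\delta\},\qquad \phi(g_0)^\alpha\le\frac1{12D_0}.$$

### 2.1 Blocks

A block of level $0$ is a translate of $\{1,g_0+1,2g_0+1,3g_0+1\}$. Its *children* are its four indices, and its *core* is the block itself. Put $L_0=4g_0^2$ and assume $n\ge L_0$.

For $h\ge1$, put $g_h=\lceil\sqrt{L_{h-1}}\rceil$. Let $D_h$ be the largest power of two in $[D_0,2D_{h-1}]$ such that
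$$\phi(g_h)^\alpha\le\frac1{12D_h},\qquad L_h:=(D_h+2r)(L_{h-1}+g_h)\le n. \tag{2.1}$$
A block of level $h$ is a union of $D_h+2r$ children of level $h-1$, each shifted by $L_{h-1}+g_h$ from the preceding one. It fits in an interval of $L_h$ integers, and its children are more than $g_h$ apart. The first $D_h$ children are *regular* and the last $2r$ are *reserves*. Its core is the union of the cores of its regular children, and has size $N_h=4D_1\cdots D_h$.

Let $H$ be the last level that can be constructed, and put $N=N_H$. Fix a block of level $H$ inside $\{1,\ldots,n\}$, called the *root*. From now on, a block is the root or one of its descendants of level at least $0$.

### 2.2 Designs

A *cell* $\Gamma$ is a family of disjoint nonempty subsets of the root. We associate with it the multilinear polynomial
$$\prod_{B\in\Gamma}\bar x_B,\qquad \bar x_B=\frac1{|B|}\sum_{t\in B}x_t.$$
The product of two cells that use disjoint indices is their union. Put $\partial=\sum_t\partial/\partial x_t$.

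A *design* of order $c$ with *base* $B$ is a sequence $\pi_0,\ldots,\pi_c$, where $\pi_s$ is a formal real linear combination of cells with $s$ members. We require that $\pi_0$ be the empty cell, that $\pi_1=\{B\}$, and that the associated polynomials satisfy
$$\partial\pi_s=s\pi_{s-1}. \tag{2.2}$$
Thus the monomial coefficients of $\pi_s$ form a signed measure of total mass one on sets of $s$ indices. Deleting a uniformly chosen index turns it into $\pi_{s-1}$. We use two operations.

**Repair.** If the design $\pi$ uses no index of a set $A$, put
$$\tilde\pi_s=(1-s)\pi_s+s\{A\}\pi_{s-1}. \tag{2.3}$$
This changes the base to $A$ without ever using two indices of $A$ together.

**Merge.** Let $\pi,\pi'$ have order $m+1\ge4$, use disjoint indices, and have bases $B,B'$ of equal size. Put
$$\gamma=\frac{m(m-1/2)}{10},\qquad F_{s,j}(x)=(m+x)_j(m-x)_{s-j},$$
$$w(s,j)=\binom sj\frac{(1+2\gamma)F_{s,j}(0)-\gamma F_{s,j}(1)-\gamma F_{s,j}(-1)}{(2m)_s}.$$
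The merged design has order $2m$, base $B\cup B'$, and
$$\pi''_s=\sum_{j=0}^s w(s,j)\pi_j\pi'_{s-j},\qquad 2\le s\le2m. \tag{2.4}$$
Terms with an index above $m+1$ have weight zero. The merge divides $2m$ draws between two halves according to a signed law with *negative* variance. This reduces the weight of nearby pairs and is what avoids a logarithmic loss.

A *pattern* is a set $\mathcal O$ of blocks in which each member of positive level has at most $2r$ children outside $\mathcal O$. We assign a design to each $v\in\mathcal O$ recursively.

* At level $0$, the base is $v$. For $s=2,3,4$, let $\pi_s$ be the average of the cells made of $s$ singletons in $v$.
* At level $h\ge1$, form one *slot* for each regular child. If the child is in $\mathcal O$, its slot holds its own design. Otherwise, take the first unused reserve in $\mathcal O$ and repair that reserve's design with $A$ equal to the core of the child. There are enough reserves by the definition of a pattern. Then merge neighboring slots in pairs for $\log_2D_h$ rounds.

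Let $W_s(\Gamma)$ be the largest absolute coefficient of $\Gamma$ in the term $\pi_s$ of the root design, over all patterns containing the root. These numbers are deterministic.

### 2.3 The Estimator

Let $T:\mathcal Z^k\to\mathcal H$ with $k\le N/2$. When $T\in L^2(P^k)$, put
$$\tau(P)=\int T\,dP^k,\qquad\sigma^2(P)=\int\|T-\tau(P)\|^2dP^k.$$
Averaging over permutations preserves $\tau$ and does not increase $\sigma$, so we take $T$ symmetric. Its Hoeffding kernels are
$$f_s^P(z_1,\ldots,z_s)=\sum_{J\subset\{1,\ldots,s\}}(-1)^{s-|J|}\int T(z_J,y)\,P^{k-|J|}(dy),$$
where an integral that does not converge absolutely is read as zero. Given data $z$ and a cell $\Gamma=\{B_1,\ldots,B_s\}$, let $f_s^P(\Gamma)$ be the average of $f_s^P(z_{t_1},\ldots,z_{t_s})$ over $B_1\times\cdots\times B_s$.

An *explanation* is a pair $e=(Q,u)$. Here $Q$ is any law on $\mathcal Z^n$ whose marginals equal some $P_e$ with $T\in L^2(P_e^k)$, and $u$ assigns a number $u_v\in[0,1]$ to each block. Let $\mu_v$ be the $Q$-law of $Z_v=(Z_t)_{t\in v}$, and let $\nu_v$ be the product of the laws of its children. Put
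$$a_v=\frac{d(\mu_v\wedge\nu_v)}{d\mu_v}\in[0,1].$$
Given $e$ and $z$, we use three terms.

* A block $v$ is *good* if $u_v<a_v(z_v)$.
* A block is *open* if it is good and, when its level is positive, at most $r$ of its children are not open.
* A cell is *safe* if every block that meets at least two of its members is good.

If the root is open, put
$$R_e(z)=\sum_{s=1}^k\binom ks\sum_{\Gamma\text{ safe},\,|\Gamma|=s}W_s(\Gamma)\,\|f_s^{P_e}(\Gamma)\|. \tag{2.5}$$
Otherwise put $R_e(z)=\infty$. The estimator $\widehat T(z)$ is $\tau(P_e)$ for an explanation that minimizes $R_e(z)$ within a factor of two. Section S.III gives the measurable selection, including the case where the infimum is zero.

## 3 Theory

### 3.1 The Main Bound

**Definition 1.** For $\sigma$-fields $\mathcal A,\mathcal B$, let
$$\phi(\mathcal A,\mathcal B)=\sup\{|Q(B\mid A)-Q(B)|:A\in\mathcal A,\ B\in\mathcal B,\ Q(A)>0\}.$$
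Let $\beta(\mathcal A,\mathcal B)$ be the total variation distance between their joint law and the product law. Let $\rho(\mathcal A,\mathcal B)$ be their maximal correlation. The coefficients $\phi_Q(t),\beta_Q(t),\rho_Q(t)$ are the suprema over $s$ of these quantities for $\mathcal A=\sigma(Z_i:i\le s)$ and $\mathcal B=\sigma(Z_i:i\ge s+t)$.

**Assumption 1.** The law $Q$ of $(Z_1,\ldots,Z_n)$ has all its marginals equal to $P$. For every $t\ge1$,
$$\beta_Q(t)\le\phi(t),\qquad\rho_Q(t)\le2\phi(t)^{1/2}.$$

Both inequalities follow from $\phi_Q(t)\le\phi(t)$ (Bradley, 2005). Stationarity is not required. The assumption also covers stationary Gaussian autoregressions, which are generally not $\phi$-mixing. Define
$$\Phi_n=\sum_{j=0}^{\lfloor\log_2n\rfloor}\phi(2^j)^\alpha,\qquad\Lambda_n=C_1\exp(C_2\Phi_n).$$

**Theorem 1.** *There are constants $C_1=C_1(\alpha,\delta,\phi)$ and $C_2=C_2(\alpha)$ with the following property. Let $1\le k\le n/\Lambda_n$ and let $T:\mathcal Z^k\to\mathcal H$. There is an estimator $\widehat T:\mathcal Z^n\to\mathcal H$ such that, for every $Q$ satisfying Assumption 1 with $T\in L^2(P^k)$,*
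$$\mathbb E_Q\Big[\|\widehat T-\tau(P)\|^2\,1_{G_Q}\Big]\le\Lambda_n\frac kn\,\sigma^2(P). \tag{3.1}$$
*The event $G_Q$ does not depend on $T$, and $Q(G_Q)\ge1-\delta$. If $T$ is jointly Borel in an additional parameter, $\widehat T$ can be taken jointly universally measurable.*

For independent data, Hoeffding's U-statistic with kernel $T$ has variance at most $(k/n)\sigma^2(P)$. Theorem 1 recovers that bound up to $\Lambda_n$, with no condition on the structure of $T$.

**Remark 1.** If $\phi(t)=O((\log t)^{-b})$ with $b>2$, choose $\alpha\in(1/b,1/2)$. Then $\Lambda_n$ is bounded. Among powers of the logarithm, this is the same range as the classical condition $\sum_j\phi(2^j)^{1/2}<\infty$ for the scalar central limit theorem (Ibragimov, 1975). For any $\phi(t)\to0$, we have $\Phi_n=o(\log n)$ and hence $\Lambda_n=n^{o(1)}$.

### 3.2 Estimation, Testing and Confidence Sets

**Theorem 2.** *Let $\mathcal P$ be any family of laws on $\mathcal Z$, and let $n\ge36\Lambda_nk/\delta$. In each case below there is one procedure based on $Z_1,\ldots,Z_n$ that has the stated property for every $Q$ satisfying Assumption 1 with $P\in\mathcal P$.*

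*(i) Given $\theta:\mathcal P\to\mathcal H$ and an estimator $T$ based on $k$ observations, there is $\widehat\theta$ with*
$$Q\Big(\|\widehat\theta-\theta(P)\|^2\le2\,\mathbb E_{P^k}\|T-\theta(P)\|^2\Big)\ge1-2\delta.$$

*(ii) If $\varepsilon>0$ and $P^k(\|T-\theta(P)\|\le\varepsilon)\ge9/10$ on $\mathcal P$, there is $\widehat\theta$ with $Q(\|\widehat\theta-\theta(P)\|\le4\varepsilon)\ge1-2\delta$.*

*(iii) If two subfamilies of $\mathcal P$ can be tested from $k$ independent observations with both error probabilities at most $1/3$, there is a test with both error probabilities at most $2\delta$.*

*(iv) Let $\theta$ take values in a standard Borel space with a $\sigma$-finite measure $\mathrm{vol}$. If a confidence set $S$ has $P^k(\theta(P)\in S)\ge3/4$ on $\mathcal P$, there is $\widehat S$ with*
$$Q\big(\theta(P)\in\widehat S\big)\ge1-2\delta,\qquad Q\big(\mathrm{vol}(\widehat S)\le5\,\mathbb E_{P^k}\mathrm{vol}(S)\big)\ge1-2\delta.$$

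Independent data satisfy Assumption 1, so i.i.d. lower bounds apply to the mixing model as well. Parts (i) and (iv) hold separately at each $P$. They therefore preserve adaptation to unknown smoothness or sparsity.

Under $\phi$-mixing itself, the exceptional event can be removed for polynomial rates.

**Theorem 3.** *Let $\theta(\mathcal P)\subset\mathcal H$ have diameter at most $\Delta$, and let $a>0$. Suppose that for every $k\ge1$ some estimator based on $k$ independent observations has mean squared error at most $\Delta^2k^{-a}$ on $\mathcal P$. Take $\delta=1/16$. Then there is $\widehat\theta$ such that*
$$\mathbb E_Q\|\widehat\theta-\theta(P)\|^2\le C_a\Delta^2(\Lambda_n/n)^a$$
*whenever $Q$ has common marginal $P\in\mathcal P$ and $\phi_Q\le\phi$. The constant $C_a$ depends only on $a$.*

The first two examples assume the logarithmic rate of Remark 1.

**Example 1 (Risk minimization).** In (1.1), let $T$ be averaged SGD or any other estimator. Its i.i.d. mean squared error is matched within a factor of two, with probability $1-2\delta$, from $Ck$ observations. This needs no convexity or smoothness, and $C$ does not depend on the dimension.

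**Example 2 (Entropy).** The entropy of a law on $d$ symbols can be estimated to a small fixed accuracy from order $d/\log d$ independent observations, and this order is optimal (Wu and Yang, 2016). Theorem 2 gives the same order under mixing. When $\phi(t)=1/t$, the spacing bound would require order $(d/\log d)^2$.

**Example 3 (Markov chains).** Observe a stationary chain every $t_{\rm mix}$ steps, where $t_{\rm mix}$ is its worst-case mixing time to total variation distance $1/4$. The resulting chain has $\phi_Q(t)\le2^{-t}$. Hence $C_\delta t_{\rm mix}k$ steps suffice for every task in Theorem 2, with no factor $\log k$.

### 3.3 Both Parts of Assumption 1 Are Needed

**Proposition 2.** *Let $\psi$ be any positive nonincreasing sequence, and let $C$ be a positive integer. There is a testing problem that can be solved with both errors at most $1/3$ from some number $k$ of independent observations, but not from $Ck$ observations uniformly over stationary sequences with $\beta_Q\le\psi$. The same holds with $\rho_Q\le\psi$ in place of $\beta_Q\le\psi$.*

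The proof also shows that the effective sample size $n^{\eta/(1+\eta)}$ given by spacing cannot be improved in general under $\beta$-mixing of order $t^{-\eta}$. Under $\phi$-mixing of the same order, Theorem 2 raises it to a multiple of $n$.

## 4 Conclusion and Future Works

Under a known $\phi$-mixing bound of order $(\log t)^{-b}$ with $b>2$, dependence costs a constant factor in sample size for tests, confidence sets and Hilbert-valued estimators of the marginal law. The constant is large, and asymptotic variances are not preserved. Our estimator searches over all joint laws, so it does not replace online methods such as that of Liu, Chen and Shang (2023).

We leave three questions open. The first is whether an efficient i.i.d. algorithm always has an efficient counterpart at constant sample cost. The second is whether Theorem 2(ii) extends to arbitrary metrics, such as the supremum norm. The third is the weakest mixing rate that gives a constant cost.

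# Supplement

Section S.I contains the probabilistic lemmas, and Section S.II studies the designs. Theorem 1 is proved in Section S.III, Theorems 2 and 3 in Section S.IV, and the propositions in Section S.V.

## S.I Preliminary Lemmas

In this section $Z\sim Q$ satisfies Assumption 1. The terms good, open and safe refer to $(Q,U)$, where the $U_v$ are independent uniform variables, independent of $Z$. The first lemma is a standard dyadic estimate; compare Peligrad (1982).

**Lemma S.1.** *Put $\kappa=Ce^{6\Phi_n}$ for a suitable absolute constant $C\ge1$. For every $I\subset\{1,\ldots,n\}$ and every centered $f\in L^2(P;\mathcal H)$,*
$$\mathbb E\Big\|\sum_{t\in I}f(Z_t)\Big\|^2\le\kappa|I|\,\|f\|_2^2.$$

*Proof.* By expanding in an orthonormal basis, we may take $f$ real with $\|f\|_2=1$. Let $v_j\ge1$ be the maximum of $|I|^{-1/2}\|\sum_{t\in I}f(Z_t)\|_2$ over $1\le|I|\le2^j$. Then $v_3\le\sqrt8$.

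Let $j\ge4$ and $2^{j-1}<|I|\le2^j$. Remove $g\in[2^{j/3},2^{j/3}+2]$ middle elements so that two equal halves remain. The halves are more than $g$ apart, so
$$\Big\|\sum_{t\in I}f(Z_t)\Big\|_2\le v_{j-1}\sqrt{|I|\,(1+2\phi(g)^{1/2})}+g.$$
Therefore $v_j\le v_{j-1}\{1+\phi(2^{\lfloor j/3\rfloor})^\alpha+3\cdot2^{-j/6}\}$. Multiply over $4\le j\le\lceil\log_2n\rceil$ and square. ∎

**Lemma S.2.** $n/N\le4D_0g_0^2\exp(2+2r+48r\Phi_n)$.

*Proof.* Since $L_h\ge4^{h+1}$, we have $g_h\ge2^h$, $g_h/L_{h-1}\le2^{1-h}$ and $H\le\log_2n$. The $g_h$ are nondecreasing, so the first condition in (2.1) always holds for the candidates up to $D_{h-1}$. The construction therefore stops only because of the second condition. This gives
$$n<(D_0+2r)(L_H+g_{H+1})\le4D_0L_H.$$

For $1\le h<H$, the candidate $2D_h$ satisfies the second condition, because $2L_h\le L_{h+1}\le n$. By maximality, $D_h\ge D_{h-1}$. Moreover, either $D_h=2D_{h-1}$ or $1/D_h<24\phi(g_h)^\alpha$. The doubling steps contribute at most $1/D_0$ to $\sum_h1/D_h$, and so does the last step. Thus $\sum_{h=1}^H1/D_h\le1+24\Phi_n$. The claim follows from
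$$\frac{L_H}N=g_0^2\prod_{h=1}^H\Big(1+\frac{2r}{D_h}\Big)\Big(1+\frac{g_h}{L_{h-1}}\Big).\qquad∎$$

**Lemma S.3.** *The root is open with probability at least $1-\delta/8$.*

*Proof.* The law of $Z_v$ restricted to the event that $v$ is good is $\mu_v\wedge\nu_v\le\nu_v$. In particular, $v$ fails to be good with probability $\mathrm{TV}(\mu_v,\nu_v)$. If $v$ has level $h$ and $M$ children, separating the children one at a time bounds this by $(M-1)\phi(g_h)$.

Let $q_h$ be the largest probability that a block of level $h$ is not open. We show that
$$q_h\le\epsilon_h:=(8D_h)^{-1-1/r}.$$
By the choice of $r$, $\phi(g_h)\le(12D_h)^{-2-1/r}$ for all $h\le H$. This settles $h=0$.

Under $\nu_v$, the children of $v$ are open independently, with their original probabilities. There are at most $2D_h$ children, so
$$q_h\le2D_h\phi(g_h)+(2D_hq_{h-1})^{r+1}.$$
The first term is at most $\epsilon_h/2$. Since $D_{h-1}\ge D_h/2$, the induction hypothesis bounds the second by
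$$2^{-r-1}(4D_h)^{-1-1/r}=2^{-r+1/r}\epsilon_h\le\epsilon_h/2.$$
Finally, $\epsilon_H\le1/(8D_0)\le\delta/8$. ∎

**Lemma S.4.** *Let $\Gamma=\{B_1,\ldots,B_s\}$ be a cell. Let $f\in L^2(P^s;\mathcal H)$ be symmetric and have mean zero in each variable separately. Then its average $f(\Gamma)$ over the cell satisfies*
$$\mathbb E\big[\|f(\Gamma)\|^2\,1\{\Gamma\text{ safe}\}\big]\le\|f\|_2^2\prod_{i=1}^s\frac\kappa{|B_i|}.$$

*Proof.* For $s=1$ this is Lemma S.1. Otherwise, let $\mathcal V$ be the set of blocks meeting at least two members of $\Gamma$. It contains the root and is closed under taking parents. Let $\mathcal L$ consist of the children of blocks in $\mathcal V$ that are not themselves in $\mathcal V$. These sets partition the root, and each meets at most one $B_i$.

Given $Z$, the cell is safe with probability $\prod_{v\in\mathcal V}a_v(Z_v)$. Applying $a_v\mu_v\le\nu_v$ from the root downwards gives
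$$\Big(\prod_{v\in\mathcal V}a_v\Big)\mu_{\rm root}\le\bigotimes_{w\in\mathcal L}\mu_w.$$
Under the product law, $Z_{B_1},\ldots,Z_{B_s}$ are independent. Each is made of independent parts with their original laws. By Lemma S.1, the average over $B_i$ of a centered function $g$ has second moment at most $\kappa\|g\|_2^2/|B_i|$. Apply this to one variable of $f$ at a time, conditioning on the others. ∎

## S.II Properties of the Designs

**Lemma S.5.** *For every pattern $\mathcal O$ and every $v\in\mathcal O$ of level $h$, Section 2.2 defines a design of order $N_h/2+2$. It uses only indices of $v$, and its base is the core of $v$. If a cell occurs in it, every block contained in $v$ that meets at least two members of that cell belongs to $\mathcal O$.*

*Proof.* At level $0$, (2.2) is the consistency of sampling without replacement. For a repair, $\partial\bar x_A=1$ gives
$$\partial\tilde\pi_s=s\{(2-s)\pi_{s-1}+(s-1)\bar x_A\pi_{s-2}\}=s\tilde\pi_{s-1}.$$
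For a merge, Leibniz's rule shows that the polynomial in (2.4) is
$$\frac{s!}{(2m)!}\,\partial^{2m-s}\big\{(1+2\gamma)\pi_m\pi'_m-\gamma\pi_{m+1}\pi'_{m-1}-\gamma\pi_{m-1}\pi'_{m+1}\big\}.$$
This expression equals $1$ at $s=0$ and $(\bar x_B+\bar x_{B'})/2=\bar x_{B\cup B'}$ at $s=1$. Hence (2.2) holds. Distinct slots use disjoint children, so all merges are allowed. Each merge doubles the order minus two, which gives the stated order.

For the last assertion, take a cell in the design of $v$ and a child $w$ of $v$. By (2.3) and (2.4), there are two possibilities. Either at most one member of the cell meets $w$, or $w\in\mathcal O$ and the members meeting $w$ form a cell of its own design. Induction finishes the proof. ∎

**Lemma S.6.** *For $2\le s\le2m$ and $0\le j\le s$,*
$$|w(s,j)|\le s^5\binom sj2^{-s},\qquad 2^{s/2}\big(|w(s,0)|+|w(s,s)|\big)\le\vartheta_s,$$
*where the numbers $\vartheta_s$ do not depend on $m$ and satisfy $\vartheta_s\le4/5$ and $s\vartheta_s\le6$.*

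*Proof.* For $a+b=t\le2m$, the product $(m)_a(m)_b$ is largest when $|a-b|\le1$. Vandermonde's identity and $\binom t{\lfloor t/2\rfloor}\ge2^t/(t+1)$ then give
$$(m)_a(m)_b\le(t+1)2^{-t}(2m)_t. \tag{S.1}$$
Write $i=s-j$ and $F=F_{s,j}$. Using $(x+1)_j-(x)_j=j(x)_{j-1}$, we find
$$\begin{aligned}F(1)+F(-1)-2F(0)={}&j(j-1)(m-1)_{j-2}(m)_i+i(i-1)(m)_j(m-1)_{i-2}\\&-ij\{(m)_{j-1}(m-1)_{i-1}+(m-1)_{j-1}(m)_{i-1}\},\end{aligned}$$
where terms with a zero coefficient are omitted. By (S.1), its absolute value is at most $4s^32^{-s}(2m)_{s-2}$. Also $m/(2m-s+1)\le s$, so $\gamma(2m)_{s-2}/(2m)_s\le s^2/10$. Hence
$$|w(s,j)|\le\binom sj2^{-s}\Big(s+1+\frac25s^5\Big)\le s^5\binom sj2^{-s}.$$

The two end weights are equal, and they vanish for $s>m+1$. For $s\le m+1$,
$$w(s,s)=\frac14\,\frac{(m-1)_{s-2}}{(2m-2)_{s-2}}\Big(x-\frac{s(s-1)}{10}\Big),\qquad x=\frac{m-s+1}{m-1/2}\in[0,1].$$
The ratio of falling factorials is at most $2^{2-s}$. We can therefore take $\vartheta_2=4/5$ and
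$$\vartheta_s=2^{1-s/2}\max\{1,s(s-1)/10\},\qquad s\ge3.$$
The bounds on $\vartheta_s$ and $s\vartheta_s$ are checked directly for $s\le9$, and both sequences decrease from $s=9$ on. ∎

**Lemma S.7.** *There is $K=K(r)\ge8$ such that, for $1\le s\le N/2+2$,*
$$\sum_\Gamma W_s(\Gamma)\prod_{B\in\Gamma}|B|^{-1/2}\le\sqrt{s!}\,(K^2/N)^{s/2}.$$

*Proof.* Consider any position in the construction: a block, a slot, or an intermediate merge. Its design depends on the pattern, but its base $B_0$ does not. Let $W_s$ now denote the largest absolute coefficient at this position, over the patterns for which the design is defined. Put
$$b(s)=\frac{|B_0|^{s/2}}{\sqrt{s!}}\sum_\Gamma W_s(\Gamma)\prod_{B\in\Gamma}|B|^{-1/2},$$
with $b(s)=0$ above the order of the design. Always $b(0)=b(1)=1$.

Let $\omega(s)=K^{s-1}e^{1-\sqrt s}$, which is increasing for $s\ge1$. We prove by induction on the level that every block satisfies $b(s)\le\omega(s)$ for $s\ge1$. This suffices because $\omega(s)\le K^s$. At level $0$, we have $b(s)=2^s/\sqrt{s!}\le4\le\omega(s)$ for $s=2,3,4$.

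**Step 1: slots.** A slot holds either the design of its child or a repair of one of $2r$ reserves. We bound the maximum over these choices by their sum. By (2.3), for $s\ge2$,
$$b(s)\le\omega(s)+2r\{(s-1)\omega(s)+\sqrt s\,\omega(s-1)\}\le4rs\,\omega(s).$$

**Step 2: one merge.** Suppose both inputs satisfy $b(s)\le\lambda(s)\omega(s)$ for $s\ge2$, where $\lambda(s)\le4rs$. By (2.4),
$$b''(s)\le2^{s/2}\sum_{j=0}^s|w(s,j)|\binom sj^{-1/2}b(j)b'(s-j).$$
Separate the terms $j=0$ and $j=s$ and apply Lemma S.6. This gives
$$\frac{b''(s)}{\omega(s)}\le\vartheta_s\lambda(s)+\frac{16er^2}K\,s^7\sum_{j=1}^{s-1}\Big\{\binom sj2^{-s}\Big\}^{1/2}e^{\sqrt s-\sqrt j-\sqrt{s-j}}.$$
For $s/4\le j\le3s/4$, the summand is at most $e^{-\sqrt s/3}$. For other $j$, the binomial tail bound makes it at most $e^{-s/16}$. Thus $s^7$ times the sum is bounded by an absolute constant. Choose $K$ so large that
$$b''(s)\le\{\vartheta_s\lambda(s)+1/10\}\,\omega(s).$$

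**Step 3: iteration.** Start from $\lambda_0(s)=4rs$ and put $\lambda_{t+1}(s)=\vartheta_s\lambda_t(s)+1/10$. These numbers stay at most $4rs$, so Step 2 applies in every round. Since $\lambda_1(s)\le24r+1/10$ and $\vartheta_s\le4/5$,
$$\lambda_t(s)\le\tfrac12+24r(4/5)^{t-1}.$$
There are $\log_2D_h\ge d_0$ rounds, after which $\lambda_t(s)\le1$. ∎

## S.III Proof of Theorem 1

**Proof sketch.** Given two explanations of the same data, we build one design that is safe for both. The resulting signed average of $T$ is close to both of their means, so the means are close to each other. We then show that the true explanation has small $R_e$.

**Lemma S.8.** *For every $z$ and all explanations $e,e'$,*
$$\|\tau(P_e)-\tau(P_{e'})\|\le R_e(z)+R_{e'}(z).$$

*Proof.* We may assume that the root is open for both explanations. The blocks open for both form a pattern containing the root. Let $\pi$ be its root design. By Lemma S.5, every cell occurring in $\pi$ is safe for both explanations.

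Write $\pi_s[I]$ for the coefficient of $\prod_{t\in I}x_t$ in $\pi_s$, and put
$$V=\sum_{|I|=k}\pi_k[I]\,T(z_I).$$
Möbius inversion gives the pointwise identity
$$T(z_I)=\tau(P_e)+\sum_{\emptyset\ne J\subset I}f_{|J|}^{P_e}(z_J).$$
Repeated use of (2.2) gives $\sum_{I\supset J}\pi_k[I]=\binom ks\pi_s[J]$ when $|J|=s$. Therefore
$$V-\tau(P_e)=\sum_{s=1}^k\binom ks\sum_{|J|=s}\pi_s[J]\,f_s^{P_e}(z_J).$$
The inner sum is a linear combination of the averages $f_s^{P_e}(\Gamma)$ over safe cells, with coefficients bounded by $W_s(\Gamma)$. Hence $\|V-\tau(P_e)\|\le R_e(z)$. The same argument applies to $e'$, with the same $V$. ∎

*Proof of Theorem 1.* By Lemmas S.1 and S.2, we can choose $C_1\ge L_0$ and $C_2$ so that $\Lambda_n\ge36K^2\kappa n/N$ for $n\ge L_0$. The hypothesis $k\le n/\Lambda_n$ then ensures that $n\ge L_0$, that $k\le N/2$, and that
$$\zeta:=K^2\kappa k/N\le1/36.$$

**Step 1: selection.** Choose $p_v=d\mu_v/d(\mu_v+\nu_v)$ as the upper limit of ratios along a fixed refining sequence of finite partitions that generates the Borel sets. Take $a_v=\min\{1,(1-p_v)/p_v\}$. These versions are jointly Borel in $(Q,z)$. Explanations form a standard Borel space, and both $(z,e)\mapsto R_e(z)$ and $e\mapsto\tau(P_e)$ are Borel.

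The Jankov–von Neumann theorem says that a Borel subset of a product of standard Borel spaces admits a universally measurable selection on its projection (Kechris, 1995, Theorem 18.1). For each $j\in\mathbb Z$, use it to select $e_j(z)$ with $R_{e_j(z)}(z)\le2^j$ whenever such an explanation exists.

If there is a smallest such $j$, put $\widehat T(z)=\tau(P_{e_j(z)})$. If every $j$ is possible, these values are Cauchy as $j\to-\infty$ by Lemma S.8, and we take their limit. If no $j$ is possible, put $\widehat T(z)=0$. In all cases Lemma S.8 gives
$$\|\widehat T(z)-\tau(P_e)\|\le3R_e(z)\quad\text{for every explanation }e. \tag{S.2}$$
If $T$ has a parameter $x$, make the same selection with $(z,x)$ in place of $z$.

**Step 2: the true explanation.** Take $e=(Q,U)$ as in Section S.I, and let $O$ be the event that the root is open. The Hoeffding kernels have mean zero in each variable. By orthogonality, the numbers $\sigma_s^2=\binom ks\|f_s^P\|_2^2$ sum to at most $\sigma^2(P)$.

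Apply Minkowski's inequality to (2.5), followed by Lemmas S.4 and S.7. Since $\binom ks s!\le k^s$,
$$\big(\mathbb E[R_e^2;O]\big)^{1/2}\le\sum_{s=1}^k\binom ks\sqrt{s!}\Big(\frac{K^2\kappa}N\Big)^{s/2}\|f_s^P\|_2\le\sum_{s=1}^k\zeta^{s/2}\sigma_s\le\sqrt{2\zeta}\,\sigma(P).$$

Let $G_Q=\{z:\mathbb P(O\mid Z=z)\ge1/2\}$. This set does not depend on $T$, and $Q(G_Q)\ge1-\delta$ by Lemma S.3. By (S.2),
$$\mathbb E_Q\big[\|\widehat T-\tau(P)\|^21_{G_Q}\big]\le18\,\mathbb E[R_e^2;O]\le36\zeta\sigma^2(P)\le\Lambda_n\frac kn\sigma^2(P).\qquad∎$$

## S.IV Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By (3.1) and Markov's inequality, for $y>0$,
$$Q\big(G_Q\cap\{\|\widehat T-\tau(P)\|\ge y\}\big)\le\frac{\delta\sigma^2(P)}{36y^2}. \tag{S.3}$$

(i) The claim is trivial at laws with infinite risk. At other laws, $\|\widehat T-\tau(P)\|\le\sigma(P)$ with probability at least $1-2\delta$. On that event,
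$$\|\widehat T-\theta(P)\|^2\le2\sigma^2(P)+2\|\tau(P)-\theta(P)\|^2=2\,\mathbb E_{P^k}\|T-\theta(P)\|^2.$$

(ii) Let $\Psi$ be the feature map of the Gaussian kernel, so that $\langle\Psi(x),\Psi(y)\rangle=\exp\{-\|x-y\|^2/(4\varepsilon^2)\}$. Apply Theorem 1 to $\Psi(T)$, which has variance at most one. With probability at least $1-2\delta$, the resulting estimate $\widehat M$ is within $1/6$ of $M=\mathbb E_{P^k}\Psi(T)$. We have
$$\langle M,\Psi(\theta(P))\rangle\ge0.9e^{-1/4}>0.7,$$
while $\langle M,\Psi(x)\rangle\le0.1+e^{-9/4}<0.21$ whenever $\|x-\theta(P)\|>4\varepsilon$. Output the first $x$ in a fixed dense sequence with $\langle\widehat M,\Psi(x)\rangle>1/2$, or zero if there is none.

(iii) Let $T\in[0,1]$ be the given test, and reject when $\widehat T>1/2$. Apply (S.3) with $y=1/6$.

(iv) Apply Theorem 1 to $T_x=1\{x\in S\}$, and put $\widehat S=\{x:\widehat T_x\ge1/2\}$. Write $p(x)=P^k(x\in S)$. The variance of $T_x$ is at most $p(x)$, and $v:=\int p\,d\mathrm{vol}=\mathbb E_{P^k}\mathrm{vol}(S)$.

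Coverage follows from (S.3) at $x=\theta(P)$ with $y=1/4$. The set $\{p>1/4\}$ has volume at most $4v$. By (S.3) and Fubini's theorem,
$$\mathbb E_Q\big[\mathrm{vol}(\widehat S\cap\{p\le1/4\})\,1_{G_Q}\big]\le\delta v.$$
Markov's inequality gives the volume bound. ∎

*Proof of Theorem 3.* We combine majority voting with the intersection of confidence sets used by Devroye et al. (2016). Put $x=n/(2304\Lambda_n)$. If $x<1$, any constant estimator in $\theta(\mathcal P)$ suffices.

For each integer $1\le J\le x$, take $J$ stretches of length $\ell=\lfloor n/(2J)\rfloor$, separated by gaps of length $\ell$. Put $k=\lfloor x/J\rfloor$. Then $\ell\ge576\Lambda_\ell k$. By Theorem 2(i), each stretch gives an estimate within
$$\varepsilon_J=\sqrt2\,\Delta(2J/x)^{a/2}$$
of $\theta(P)$ with probability at least $7/8$. Since $\ell\ge g_0$, its failure probability given the earlier stretches is at most $1/8+\phi(g_0)\le1/4$. By the Azuma–Hoeffding inequality, more than half of the stretches succeed with probability at least $1-e^{-J/8}$.

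Fix a countable dense subset $\Theta_0$ of $\theta(\mathcal P)$. Let $\Theta_J$ consist of its points that are within $2\varepsilon_J$ of more than half of these $J$ estimates. This set has diameter at most $4\varepsilon_J$. Output the first point of $\bigcap_{J\le J'\le x}\Theta_{J'}$ for the smallest $J$ that makes the intersection nonempty. If there is no such $J$, output a fixed point of $\Theta_0$.

Fix $J$. With probability at least $1-9e^{-J/8}$, the majority succeeds for every $J'\ge J$. On this event, any point of $\Theta_0$ within $\varepsilon_1$ of $\theta(P)$ lies in all these $\Theta_{J'}$. The output then lies in $\Theta_J$ and has error at most $5\varepsilon_J$. The error never exceeds $\Delta$. Summing these tail bounds gives a mean squared error at most a constant, depending on $a$, times $\Delta^2x^{-a}$. ∎

## S.V Proofs of the Propositions

*Proof of Proposition 1.* Let $X$ be the stationary chain on $\mathbb Z/M\mathbb Z$ that, with equal probabilities, either adds one or refreshes to a uniform state. Independently draw uniform labels $\xi_1,\ldots,\xi_M\in[0,1]$, and put $Z_t=\xi_{X_t}$. Given the labels, $Z$ is a Markov chain with $\phi$-mixing coefficients at most $2^{-t}$, and $P$ is uniform on the labels.

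Let $A_\xi$ be the set of $k$-tuples of labels whose states have pairwise cyclic distances above $n$. For fixed $n$ and $M\to\infty$, we have $P^k(A_\xi)\to1$, and $X_1,\ldots,X_n$ are distinct with probability tending to one.

Condition on a path with distinct states, and average over the labels. The observations are then i.i.d. uniform, whatever the path, and the unobserved labels are independent of the output of $F_n$. Almost surely, an output in $A_\xi$ must therefore consist of $k$ distinct observations. The law of their index set does not depend on the path.

Any set of $k$ indices has at least $k/2-1$ consecutive gaps of length at most $2n/k$. For the output to lie in $A_\xi$, each such gap must contain a refresh. This has probability at most
$$(1-2^{-2n/k})^{k/2-1}\le\exp\{-n^{-2/3}(k/2-1)\}\to0.$$
Take $M$ large, and fix labels for which the probability of an output in $A_\xi$ is at most its average. ∎

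*Proof of Proposition 2.* For $\beta$-mixing, we may assume $\psi\le1/4$. Fix $\ell$ and put $p=\psi(\ell)/2$. On $\{0,1\}$, test $P\{1\}=0$ against $P\{1\}\ge p/2$. Looking for a one solves this problem with $k=\lceil3/p\rceil$ independent observations.

Let $Z_t=\max(\xi_t,\ldots,\xi_{t+\ell-1})$, where the $\xi_t$ are independent Bernoulli variables with mean $p/\ell$. Its marginal belongs to the alternative. The past and future share fewer than $\ell$ of the $\xi_t$. Replacing these by independent copies shows that $\beta_Q(t)\le2p$, and $\beta_Q(t)=0$ for $t\ge\ell$. Thus $\beta_Q\le\psi$.

For $n=\lfloor\ell/(8p)\rfloor$, all $n$ observations vanish with probability at least $1-(n+\ell)p/\ell\ge3/4$. The two errors of any test therefore sum to at least $3/4$, while $n/k\to\infty$ as $\ell\to\infty$. When $\psi(t)\asymp t^{-\eta}$, this example has $k\asymp n^{\eta/(1+\eta)}$.

For $\rho$-mixing, fix $n=2C$, let $d\to\infty$, and put $\epsilon=d^{-1/3}$. Test $N(0,I_d)$ against the laws $N(\mu,(1-\epsilon)I_d)$ with $\|\mu\|^2\ge d^{2/3}/2$. For independent data, $\langle Z_1,Z_2\rangle$ has mean $\|\mu\|^2$ and variance at most $d+2\|\mu\|^2$. Thus $k=2$ suffices for large $d$.

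Under the null, let the $d$ coordinates be independent stationary Gaussian sequences with variance one, covariance $\epsilon$ at lags $1,\ldots,n-1$, and covariance zero at larger lags. The covariance operator is within $2n\epsilon$ of the identity, so these sequences exist for large $d$. For Gaussian families, maximal correlation equals the supremum over linear forms (Kolmogorov and Rozanov, 1960). Hence $\rho_Q(1)\le2n\epsilon/(1-2n\epsilon)$, and $\rho_Q(t)=0$ for $t\ge n$. Thus $\rho_Q\le\psi$ for large $d$.

The first $n$ observations have the same law as a conditionally i.i.d. sample from $N(\mu,(1-\epsilon)I_d)$ with $\mu\sim N(0,\epsilon I_d)$. This $\mu$ belongs to the alternative with probability tending to one. The two worst-case errors of any test therefore sum to at least $1-o(1)$. ∎
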